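# Asymptotically sharp rates of primal-dual dynamics for strongly convex multi-block problems under a local error bound

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study the worst-case rate of primal-dual dynamics based on the proximal augmented Lagrangian under a local dual error bound with constant $\gamma$. The smooth term is $m_f$-strongly convex with a Lipschitz gradient, and the regularizers are convex. For every dual gain $\alpha$, the time constant of exponential convergence is at most $\sqrt2\,\gamma/\alpha+2/m_f$; the earlier estimate is quadratic in $\gamma$ and needs a small gain. Our main result is a lower bound that matches the leading term as $\gamma\to\infty$. It comes from equality constrained problems with ill-conditioned objectives whose solutions include logarithmic spirals. For twice continuously differentiable objectives and polyhedral regularizers, the worst-case time constant over all problems and penalty parameters is exactly $\max\{\gamma/\alpha,\,2/m_f\}$. For large $\gamma$, this faster rate does not hold with a uniform prefactor.**

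***Index Terms*— Gradient flow dynamics, error bound condition, lower bounds, Lyapunov functions, proximal augmented Lagrangian.**

## I. Introduction

This paper concerns the multi-block problem

$$\underset{x}{\text{minimize}}\;\; f(x)+\sum_{i=1}^r g_i(T_ix) \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ is smooth and strongly convex, each $g_i$ is a convex regularizer or the indicator function of a convex set, and $T_i\in\mathbb R^{m_i\times n}$. The matrix $T$ obtained by stacking the $T_i$ may have any rank.

Primal-dual gradient flows go back to [1], and their asymptotic stability is well understood [2], [3]. When $T$ has full row rank, flows based on the proximal augmented Lagrangian (PAL) are globally exponentially stable [3]–[5]. For equality constraints, tight rates in terms of the curvature bounds of $f$ and the singular values of $T$ were obtained in [6].

Ozaslan and Jovanović [7] replaced the rank assumption by a local error bound on the dual function, following the analysis of ADMM in [8]. They proved that, for a small dual gain $\alpha$, the distance to the solution set decays like $e^{-t/\tau}$ after a finite time. Their time constant $\tau$ grows like $\gamma^2/\alpha$, where $\gamma$ is the error bound constant. The extension in [9] keeps a restriction on $\alpha$ and describes it as conservative. Recent estimates for discrete-time methods under metric subregularity are also quadratic in the corresponding constant [10].

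These works do not determine which rate the error bound actually guarantees. A gap is present even for the gradient flow of a convex function. The usual passage to a Polyak-Łojasiewicz inequality [11], [12] gives the time constant $2\gamma$, whereas quadratic functions give $\gamma$. Exact rates are known under the Polyak-Łojasiewicz inequality itself [13], but we are not aware of any under the error bound.

We show that the correct constant is $\sqrt2$. For $m_f$-strongly convex $f$ with a Lipschitz gradient, our results are as follows.

1. For every gain $\alpha$ and penalty parameter $\mu$, the time constant is at most $\sqrt2\,\gamma/\alpha+2/m_f$ (Theorem 3).
2. For every $\theta\in[1,\sqrt2)$ and all sufficiently large $\mu\gamma$, some equality constrained problem has a solution with time constant $\theta\gamma/\alpha$ (Theorem 6). Its dimension and condition number depend on $\theta$.
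3. If $f$ is twice continuously differentiable and the $g_i$ are polyhedral, the worst case over all problems and all $\mu$ is exactly $\max\{\gamma/\alpha,2/m_f\}$ (Theorem 8). When $\mu\gamma$ is large, estimates with a uniform prefactor are still subject to the lower bound in item 2 (Proposition 9).

Convex functions with spiraling gradient curves were constructed, for other purposes, in [14], [15]. Here the task is to find a spiral that is extremal and to make the error bound hold away from it as well. We do so by drawing the rotation frequencies from a Cauchy distribution and using convex interpolation in the manner of [16].

Section II introduces the dynamics. Section III contains the upper and lower bounds, and Section IV lists what remains open. Technical proofs are in the Appendix.

## II. Problem formulation and background

Let $g(z):=\sum_i g_i(z_i)$, and let $M_{\mu g}$ be its Moreau envelope with parameter $\mu>0$. The PAL of [3] is

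$$\mathcal L(x;y):=f(x)+M_{\mu g}(Tx+\mu y)-\tfrac\mu2\|y\|^2 \tag{2}$$

and the primal-dual dynamics with gain $\alpha>0$ are

$$\dot x=-\nabla_x\mathcal L(x;y),\qquad \dot y=\alpha\nabla_y\mathcal L(x;y). \tag{3}$$

The dual function is $d(y):=\min_x\mathcal L(x;y)$, and the minimum is attained at $x^\star(y)$. We write $d^\star$ for the maximum of $d$, $\mathcal Y^\star$ for its set of maximizers, and $D(y)$ for the distance from $y$ to $\mathcal Y^\star$.

*Assumption 1:* The function $f$ is $m_f$-strongly convex and has an $L_f$-Lipschitz gradient, each $g_i$ is proper, closed, and convex, and $\mathcal Y^\star\neq\emptyset$.

We use the following facts; see [3], [7]. The function $\mathcal L$ has a Lipschitz gradient, is $m_f$-strongly convex in $x$, and is concave in $y$. The function $d$ is concave, and $\nabla d(y)=\nabla_y\mathcal L(x^\star(y);y)$ is $\mu$-Lipschitz. The equilibria of (3) form the set $\{x^\star\}\times\mathcal Y^\star$, where $x^\star$ solves (1).

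Let $w=(x,y)$ and $F:=(\nabla_x\mathcal L,-\nabla_y\mathcal L)$. Adding the first-order inequalities for convexity in $x$ and concavity in $y$ gives

$$\langle F(w)-F(w'),\,w-w'\rangle\ \ge\ m_f\|x-x'\|^2. \tag{4}$$

Hence the distance between two solutions of (3) is nonincreasing in the norm $\|w\|_\alpha^2:=\|x\|^2+\|y\|^2/\alpha$.

The Lyapunov function of [7] is the sum of the primal and dual gaps,

$$V(x,y):=\big(\mathcal L(x;y)-d(y)\big)+\big(d^\star-d(y)\big). \tag{5}$$

Strong convexity gives

$$\mathcal L(x;y)-d(y)\le\frac{\|\nabla_x\mathcal L\|^2}{2m_f},\qquad \|x-x^\star\|^2\le\frac{4V}{m_f}. \tag{6}$$

For the second inequality, the primal gap is at least $\frac{m_f}2\|x-x^\star(y)\|^2$, and $d^\star\ge\mathcal L(x^\star;y)\ge d(y)+\frac{m_f}2\|x^\star-x^\star(y)\|^2$.

The *time constant* of a solution of (3) is the infimum of all $\tau>0$ for which $\|x(t)-x^\star\|+D(y(t))=O(e^{-t/\tau})$ as $t\to\infty$.

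## III. Worst-case convergence rate of primal-dual dynamics

### A. Local (dual) error bound condition

Our second assumption is the condition used in [7].

*Assumption 2:* There are $\gamma,\delta>0$ and $\eta<d^\star$ such that

$$D(y)\le\gamma\|\nabla d(y)\|\quad\text{on}\quad\mathcal N:=\{y:\ d(y)\ge\eta,\ \|\nabla d(y)\|\le\delta\}. \tag{7}$$

For $\alpha<m_f^2/(4\|T\|^2)$, the time constant certified by [7, Corollary 6] is at least $\max\{L_f+\|T\|^2/\mu,\ \mu\}\,\gamma^2/\alpha$.

Dynamics (3) are driven by $\nabla\mathcal L$ rather than $\nabla d$. The first lemma transfers (7) to $\nabla\mathcal L$ without introducing $L_f$, $T$, or $\mu$.

*Lemma 1:* Under Assumptions 1 and 2, for all $x$ and all $y\in\mathcal N$,

$$D(y)^2\le2\gamma\,\big(d^\star-d(y)\big), \tag{8a}$$

$$D(y)\le\gamma\|\nabla_y\mathcal L(x;y)\|+\sqrt{\gamma/m_f}\;\|\nabla_x\mathcal L(x;y)\|. \tag{8b}$$

*Proof:* See Appendix A. ■

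### B. Lyapunov-based upper bound

Define

$$G:=d^\star-\mathcal L,\qquad W:=\|\nabla_x\mathcal L\|^2+\alpha\|\nabla_y\mathcal L\|^2,\qquad E:=G+W/m_f. \tag{9}$$

Here $W$ is Krasovskii's function, which was applied to primal-dual dynamics in [2]. The gap $G$ can have either sign.

*Lemma 2:* Under Assumption 1, $E\ge V$. Every solution of (3) converges to an equilibrium and satisfies, for almost every $t$,

$$\dot E\le-W,\qquad \tfrac{d}{dt}D(y)^2\le-2\alpha G. \tag{10}$$

*Proof:* See Appendix B. ■

*Theorem 3:* Let Assumptions 1 and 2 hold, let $\alpha,\mu>0$ be arbitrary, and set

$$\bar\tau:=\frac1{m_f}+\sqrt{\frac1{m_f^2}+\frac{2\gamma}{\alpha m_f}+\frac{2\gamma^2}{\alpha^2}}\ \le\ \frac{\sqrt2\,\gamma}{\alpha}+\frac2{m_f}. \tag{11}$$

Every solution of (3) has a finite time $t_1$ after which $y(t)\in\mathcal N$. With $U:=D^2/\alpha+\bar\tau E$,

$$D(y(t))^2/\alpha+\bar\tau V(t)\ \le\ U(t_1)\,e^{-2(t-t_1)/\bar\tau},\qquad t\ge t_1. \tag{12}$$

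In particular, the time constant is at most $\bar\tau$.

*Proof:* The time $t_1$ exists because $y(t)$ converges to a point of $\mathcal Y^\star$. Let $b:=\gamma/\alpha$. For $t\ge t_1$, (8b) and the Cauchy-Schwarz inequality give

$$D^2/\alpha\ \le\ (b^2+b/m_f)\,W\ =\ \tfrac{\bar\tau}2\,(\bar\tau-2/m_f)\,W.$$

Combining this with (10) and $G=E-W/m_f$ yields

$$\dot U\ \le\ -2G-\bar\tau W\ =\ -2E-(\bar\tau-2/m_f)W\ \le\ -\frac2{\bar\tau}\,U.$$

Now (12) follows from $V\le E$, and (6) bounds $\|x-x^\star\|$. ■

### C. A matching lower bound

We use $n$ scalar equality constraints: each $g_i$ is the indicator function of $\{0\}$, and $T=\sigma I$ with $\sigma>0$. Let $f_\sigma(x):=f(x)+\frac{\sigma^2}{2\mu}\|x\|^2$. Then $\mathcal L=f_\sigma(x)+\sigma\langle y,x\rangle$, and (3) becomes

$$\dot x=-\nabla f_\sigma(x)-\sigma y,\qquad\dot y=\alpha\sigma x. \tag{13}$$

Moreover, $\nabla d(y)=\sigma x^\star(y)$ and $\sigma y=-\nabla f_\sigma(x^\star(y))$. Therefore, if

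$$\|\nabla f_\sigma(x)\|\le\gamma\sigma^2\|x\|\quad\text{for all }x, \tag{14}$$

then $x^\star=0$, $\mathcal Y^\star=\{0\}$, and the inequality in (7) holds for every $y$.

We first choose a trajectory and then fit an objective function to it.

*Lemma 4 (Spiral):* For every $\theta\in[1,\sqrt2)$ there are a dimension $n$, a skew-symmetric $J\in\mathbb R^{n\times n}$, a unit vector $\xi$, and $c_0>0$ such that $A:=J-I$ satisfies $\|A^{-1}\xi\|<1/\theta$ and

$$h(s):=\int_0^s\big(\langle\xi,e^{Au}\xi\rangle-e^{-2u}\big)\,du\ \ge\ c_0(1-e^{-s})^2\quad\text{for all }s\in\mathbb R. \tag{15}$$

For $\theta\le1.4$ one can take $n=2$.

*Proof:* See Appendix C. ■

Inequality (15) is a strict form of the convexity condition along the curve $e^{As}\xi$. The margin lets us smooth the interpolating function and absorb the lag of the primal variable, which is the role of $\epsilon$ below.

*Lemma 5 (Interpolation):* Let $\theta$, $A$, and $\xi$ be as in Lemma 4. There is $\nu\in(0,1)$ such that, for each $\epsilon\in[0,\nu]$, some $\nu$-strongly convex function $\Psi$ with a $(2/\nu)$-Lipschitz gradient satisfies

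$$\|\nabla\Psi(x)\|\le\|x\|/\theta\quad\text{for all }x\in\mathbb R^n, \tag{16a}$$

$$\nabla\Psi(x)=-(A^{-1}+\epsilon A)\,x\quad\text{for }x=e^{As}\xi,\ s\in\mathbb R. \tag{16b}$$

*Proof:* See Appendix D. ■

We can now prove the main result.

*Theorem 6:* For every $\theta\in[1,\sqrt2)$ there are $n$ and $\kappa$ with the following property. Let $m_f,\alpha,\mu,\gamma>0$ satisfy $\mu\gamma\ge\kappa$. Then there is a problem (1) with $n$ variables and $n$ scalar equality constraints such that

1. Assumption 1 holds with $L_f=\kappa\max\{m_f,\alpha/\gamma\}$, and $\|T\|^2\le L_f/\gamma$;
2. $D(y)\le\gamma\|\nabla d(y)\|$ for all $y$;
3. along one solution of (3), both $\|x(t)-x^\star\|$ and $D(y(t))$ are positive constant multiples of $e^{-\alpha t/(\theta\gamma)}$.

*Proof:* Take $A$, $\xi$, and $\nu$ from Lemmas 4 and 5, and set

$$\kappa:=\frac4{\nu^2},\qquad\lambda:=\frac\alpha{\theta\gamma},\qquad\beta:=\frac2\nu\max\Big\{m_f,\frac\alpha\gamma\Big\},\qquad\sigma^2:=\frac\beta{\theta\gamma}.$$

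Since $\epsilon:=\lambda/\beta\le\nu/2$, Lemma 5 provides a function $\Psi$. Define $f$ by $f_\sigma=\beta\Psi$.

The condition $\mu\gamma\ge\kappa$ gives $\sigma^2/\mu\le\beta\nu/2$. Thus $f$ is strongly convex with modulus $\beta\nu/2\ge m_f$, and its gradient is Lipschitz with constant $2\beta/\nu=L_f$. Also $\sigma^2\le L_f/\gamma$, which proves the first claim.

Since $\beta/\theta=\gamma\sigma^2$, (16a) gives (14), and the second claim follows.

Finally, let

$$x(t):=e^{A\lambda t}\xi,\qquad y(t):=(\beta/\sigma)A^{-1}x(t).$$

Then $\dot y=(\beta\lambda/\sigma)x=\alpha\sigma x$. By (16b),

$$-\nabla f_\sigma(x)-\sigma y=\beta(A^{-1}+\epsilon A)x-\beta A^{-1}x=\lambda Ax=\dot x.$$

So $(x,y)$ solves (13). The third claim holds because $e^{As}$ is $e^{-s}$ times an orthogonal matrix. ■

*Corollary 7:* Fix $m_f,\alpha,\mu>0$. Let $\tau^\star(\gamma)$ be the supremum of the time constants of solutions of (3) over all problems that satisfy Assumptions 1 and 2 with constants $m_f$ and $\gamma$, with any dimensions and any $L_f$. Then

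$$\lim_{\gamma\to\infty}\frac{\tau^\star(\gamma)}{\gamma/\alpha}=\sqrt2.$$

*Proof:* Theorem 3 bounds the upper limit by $\sqrt2$. Theorem 6 shows that the lower limit is at least $\theta$ for every $\theta<\sqrt2$. ■

*Remark 1:* The regularizers in Theorem 6 are polyhedral, and $\alpha<m_f^2/(4\|T\|^2)$ for large $\gamma$. The lower bound therefore applies under the hypotheses of [7]. Replacing $T$ by $\sigma Q$, where $Q$ is a tall matrix with orthonormal columns, gives the same dynamics for $(x,Q^Ty)$. The constraints are then redundant and $\mathcal Y^\star=\ker Q^T$ is unbounded.

*Remark 2:* Consider the gradient flow $\dot v=-\nabla\phi(v)$ of a smooth convex function with minimum value zero. Suppose that the distance $D$ to its minimizers obeys $D\le\gamma\|\nabla\phi\|$. The worst-case time constant over this class is exactly $\sqrt2\,\gamma$. Indeed, for $\tau=\sqrt2\,\gamma$,

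$$\tfrac d{dt}(D^2+\tau\phi)\le-2\phi-\tau\|\nabla\phi\|^2\le-\tfrac2\tau(D^2+\tau\phi).$$

Conversely, let $\phi$ be the conjugate of $\Psi$ for $\epsilon=0$. By (16a), it satisfies the error bound with $\gamma=1/\theta$. By (16b), $v(t)=-A^{-1}e^{At}\xi$ is a solution, and its time constant is $1=\theta\gamma$. Scaling $\phi$ gives every other value of $\gamma$.

### D. Twice differentiable objectives and polyhedral regularizers

The spiral repeats at every scale around the solution. When $f$ has a continuous Hessian and $g$ is polyhedral, the factor $\sqrt2$ eventually disappears. The next result needs neither strict complementarity nor uniqueness of the dual solution, so linearization is not available.

*Theorem 8:* Let Assumptions 1 and 2 hold, let $f$ be twice continuously differentiable near $x^\star$, and let each $g_i$ be polyhedral. For all $\alpha,\mu>0$, every solution of (3) has time constant at most

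$$\max\{\gamma/\alpha,\ 2/m_f\}. \tag{17}$$

For each $m_f,\alpha,\gamma>0$, this number is the supremum of the time constants over all such problems and all $\mu$.

*Proof:* See Appendix E. ■

The prefactor in the corresponding exponential estimate cannot be bounded in terms of the constants in Assumptions 1 and 2.

*Proposition 9:* Let $\theta\in[1,\sqrt2)$, and let $m_f,\alpha,\mu,\gamma>0$ with $\mu\gamma$ sufficiently large, depending only on $\theta$. There are $L_f$, $T$, and an initial condition such that, for every $M>0$, some infinitely differentiable $f$ has the following properties. The problem of minimizing $f$ subject to $Tx=0$ satisfies Assumption 1, its only equilibrium is the origin, the inequality in (7) holds for all $y$, and

$$\|x(t)-x^\star\|>Me^{-\alpha t/(\theta\gamma)}\quad\text{for some }t>0.$$

*Proof:* See Appendix F. ■

## IV. Concluding remarks

For strongly convex problems under a local dual error bound, the estimate of [7] can be improved from quadratic to linear in $\gamma$, at every dual gain. The leading term $\sqrt2\,\gamma/\alpha$ cannot be improved further, even for equality constraints.

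We have not found the exact worst case for finite $\gamma$ in the general class. When $\mu$ is also free, Theorems 3, 6, and 8 place it between $\max\{\sqrt2\,\gamma/\alpha,\,2/m_f\}$ and the sum of these two numbers. The best leading constant for equality constraints at a fixed condition number $L_f/m_f$ also remains open.

## Appendix

### A. Proof of Lemma 1

We integrate along steepest ascent curves, a standard way of passing from slope to growth estimates [11]. Let $D:=D(y)>0$, and follow $\dot v=\nabla d(v)$ from $y$. Since $d$ is concave, $d(v)$ is nondecreasing, $\|\nabla d(v)\|$ is nonincreasing, and $v$ converges to a point of $\mathcal Y^\star$. The curve therefore stays in $\mathcal N$ and has length at least $D$.

Let $y_s$ be its point at arc length $s<D$. Since $D(y_u)\ge D-u$, (7) gives

$$d(y_s)-d(y)=\int_0^s\|\nabla d(y_u)\|\,du\ \ge\ \frac{Ds-s^2/2}{\gamma}.$$

Letting $s\to D$ proves (8a).

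Next, put $a:=\|\nabla_y\mathcal L(x;y)\|$. Concavity gives $d(y_s)\le\mathcal L(x;y_s)\le\mathcal L(x;y)+as$. With (6), we obtain

$$\frac{(D-\gamma a)s-s^2/2}{\gamma}\ \le\ \frac{\|\nabla_x\mathcal L(x;y)\|^2}{2m_f}$$

for $s\in[0,D)$, and by continuity for $s=D$. If $D\le\gamma a$, then (8b) is immediate. Otherwise it follows by taking $s=D-\gamma a$.

### B. Proof of Lemma 2

We have $V=G+2(\mathcal L-d)$, so (6) gives $V\le E$.

By (4), any two solutions satisfy $\frac d{dt}\|w-w'\|_\alpha^2\le-2m_f\|x-x'\|^2$. Take $w'(t)=w(t+s)$, integrate over an interval, divide by $s^2$, and let $s\to0$. Since $W=\|\dot w\|_\alpha^2$ is locally Lipschitz in $t$, this gives $\dot W\le-2m_f\|\dot x\|^2$ almost everywhere. The chain rule gives

$$\dot G=\|\dot x\|^2-\|\dot y\|^2/\alpha. \tag{18}$$

Together these yield $\dot E\le-W$.

Let $y^\star$ be the projection of $y$ onto $\mathcal Y^\star$. By concavity and $\mathcal L(x;y^\star)\ge d^\star$,

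$$\tfrac d{dt}D^2=2\alpha\langle y-y^\star,\nabla_y\mathcal L\rangle\le2\alpha\big(\mathcal L(x;y)-\mathcal L(x;y^\star)\big)\le-2\alpha G.$$

Finally, $W$ is integrable because $E\ge0$. The solution is bounded, so it has a cluster point at which $W=0$. This point is an equilibrium, and the $\|\cdot\|_\alpha$-distance to it is nonincreasing. Hence the solution converges to it.

### C. Proof of Lemma 4

Let $\Omega'$ be a random variable with finitely many values $\omega_j$ and probabilities $\pi_j$. Let $J$ be block diagonal with blocks $\omega_j\begin{bmatrix}0&-1\\1&0\end{bmatrix}$, and let $\xi$ have blocks $(\sqrt{\pi_j},0)$. With $\chi(u):=\mathbb E\cos(\Omega'u)$,

$$h(s)=\int_0^se^{-u}\big(\chi(u)-e^{-u}\big)\,du,\qquad\|A^{-1}\xi\|^2=\mathbb E\,\frac1{1+\Omega'^2}.$$

For $s\le0$, the bound $\chi\le1$ gives

$$h(s)\ge\int_s^0e^{-u}(e^{-u}-1)\,du=\tfrac12(1-e^{-s})^2.$$

It remains to treat $s>0$. A standard Cauchy variable $\Omega$ satisfies

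$$\mathbb E\cos(\Omega u)=e^{-|u|},\qquad\mathbb E\,\frac1{1+\Omega^2}=\frac12.$$

For $\varepsilon\in(0,1)$, form $\Omega'$ as follows. If $|\Omega|>1/\varepsilon$, replace $\Omega$ by zero; otherwise round it to the nearest multiple of $\varepsilon/4$. Then, independently and with probability $\varepsilon$, replace the result by zero.

Replacing a frequency by zero cannot decrease the cosine, and rounding changes it by at most $\varepsilon|u|/4$. Thus, for $u\ge0$,

$$\chi(u)-e^{-u}\ \ge\ \varepsilon(1-e^{-u})-\varepsilon u/4.$$

Since $e^{-s}\ge1-s$, we have $\int_0^sue^{-u}du=1-(1+s)e^{-s}\le(1-e^{-s})^2$. Hence

$$h(s)\ \ge\ (\varepsilon/2-\varepsilon/4)(1-e^{-s})^2,$$

which is (15) with $c_0=\varepsilon/4$. As $\varepsilon\to0$, $\Omega'$ converges to $\Omega$ in distribution. Therefore $\|A^{-1}\xi\|^2\to1/2<1/\theta^2$, and any small $\varepsilon$ works.

For the planar case, take a single frequency $\omega=\sqrt{0.97}$. Then $\|A^{-1}\xi\|=1/\sqrt{1.97}<1/1.4$. The function $e^s\cos\omega s$ starts at $1$ with positive slope, is log-concave on $[0,\pi/(2\omega))$, and is nonpositive on $[\pi/(2\omega),3\pi/(2\omega)]$. Hence $h$ first increases and then decreases on $[0,3\pi/(2\omega)]$. For $s\ge3\pi/(2\omega)$,

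$$h(s)\ \ge\ \frac1{1.97}-\frac12-\frac{e^{-3\pi/2}}{\sqrt{1.97}}\ >\ 10^{-3}.$$

Together with $h(0)=h'(0)=0$ and $h''(0)=1$, this proves (15) for some $c_0>0$.

### D. Proof of Lemma 5

*Step 1: choice of $\nu$.* For $0\le\epsilon\le\nu$, define

$$p:=-(A^{-1}+\epsilon A+\nu I)\xi,\qquad q:=\xi-\nu p,\qquad c:=-\tfrac12\langle q,Ap\rangle,\qquad k:=\frac{\|p\|\,\|Ap\|}{2c}.$$

As $\nu\to0$, uniformly in $\epsilon$, we have $(p,q)\to(-A^{-1}\xi,\xi)$, $c\to1/2$, and $k\to\|A^{-1}\xi\|<1/\theta$.

Let $K(s):=\frac12(1-e^{-2s})A+I-e^{As}$. This matrix vanishes to second order at $s=0$, is bounded as $s\to\infty$, and is $O(e^{-2s})$ as $s\to-\infty$. Thus $\|K(s)\|\le C(1-e^{-s})^2$ on $\mathbb R$, with $C$ depending only on $A$. Moreover, $\langle\xi,K(s)(-A^{-1}\xi)\rangle=h(s)$. By (15), we can fix $\nu\in(0,1)$ such that, for all $\epsilon\in[0,\nu]$,

$$c>0,\qquad k+\nu\le1/\theta,\qquad\langle q,K(s)p\rangle\ge0\ \text{ for all }s\in\mathbb R. \tag{19}$$

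*Step 2: a nonsmooth interpolant.* Let

$$\ell_s(v):=\langle e^{As}p,v\rangle-ce^{-2s},\qquad\ell_\infty:=0,\qquad\psi(v):=\sup_{s\in\mathbb R\cup\{\infty\}}\ell_s(v).$$

For $v$ in a bounded set, $\ell_s(v)<0$ when $s$ is sufficiently negative. The supremum is therefore a maximum over a compact index set $[s_0,\infty]$. Hence $\psi$ is finite and convex, and $\psi\ge\psi(0)=0$. By Danskin's theorem [17, Prop. B.25], $\partial\psi(v)$ is the convex hull of the slopes of the maximizing $\ell_s$.

Since $e^{As}$ is $e^{-s}$ times an orthogonal matrix,

$$\ell_s(e^{As}q)-\ell_{s+u}(e^{As}q)=e^{-2s}\langle q,K(u)p\rangle\ge0$$

for all $s,u\in\mathbb R$, by (19). Letting $u\to\infty$ covers $\ell_\infty$. Consequently,

$$e^{As}p\in\partial\psi(e^{As}q). \tag{20}$$

*Step 3: the bound away from the spiral.* Let $v$ be arbitrary, and suppose that a finite $s$ maximizes $\ell_s(v)$. The derivative in $s$ vanishes there, so

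$$2ce^{-2s}=-\langle e^{As}Ap,v\rangle\le e^{-s}\|Ap\|\,\|v\|.$$

Thus $\|e^{As}p\|=e^{-s}\|p\|\le k\|v\|$. The slope of $\ell_\infty$ is zero. Taking the convex hull gives

$$\|z\|\le k\|v\|\quad\text{for all }v\text{ and all }z\in\partial\psi(v). \tag{21}$$

*Step 4: smoothing.* Let $\Psi:=M_{\nu\psi}+\frac\nu2\|\cdot\|^2$. It is $\nu$-strongly convex, and its gradient is Lipschitz with constant $1/\nu+\nu\le2/\nu$. Every $x$ has a unique decomposition $x=v+\nu z$ with $z\in\partial\psi(v)$, and then $\nabla\Psi(x)=z+\nu x$.

Since $0\in\partial\psi(0)$, we have $\langle z,v\rangle\ge0$ and hence $\|v\|\le\|x\|$. Now (21) and (19) give (16a).

For $x=e^{As}\xi$, (20) shows that the decomposition is $v=e^{As}q$, $z=e^{As}p$. Hence $\nabla\Psi(x)=e^{As}(p+\nu\xi)$, which is (16b).

### E. Proof of Theorem 8

Translate the limit of the solution to the origin, and write $m:=m_f$ and $a:=\alpha/\gamma$. We may assume that the solution is not constant.

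*Step 1: local structure.* The proximal operator of a polyhedral function is piecewise affine [18, Prop. 12.30]. Hence $F_0(w):=\lim_{s\downarrow0}F(sw)/s$ exists. It is Lipschitz, is positively homogeneous, and satisfies (4). Near the origin,

$$F(w)=F_0(w)+(e(x),0),\qquad e(x):=\nabla f(x)-\nabla f(0)-\nabla^2f(0)x. \tag{22}$$

The function $e$ is continuously differentiable there, and it vanishes at $0$ together with its derivative.

Let $v\in\mathcal Y^\star$ and let $w$ be near the origin. By (4), $\langle F(sw),sw-(0,v)\rangle\ge0$. Dividing by $s$ and letting $s\downarrow0$ gives $\langle\nabla_y\mathcal L(w),v\rangle\ge0$. After a time that does not depend on $v$, the function $\langle y(t),v\rangle$ is thus nondecreasing with limit zero, and so it is nonpositive. The projection of $y(t)$ onto $\mathcal Y^\star$ is then the origin:

$$D(y(t))=\|y(t)\|\quad\text{for large }t. \tag{23}$$

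*Step 2: two differential inequalities.* Let $0<\lambda<\min\{a,m/2\}$ and define

$$X:=\|x\|^2,\qquad Y:=\|y\|^2/\alpha,\qquad u=(u_x,u_y):=\dot w+\lambda w,\qquad\mathcal D:=\tfrac d{dt}+2\lambda.$$

The symbol $o$ denotes terms that are $o(\|w(t)\|^2)$ as $t\to\infty$, uniformly in $\lambda$. All relations hold for almost every large $t$.

Apply (4) for $F_0$ to nearby points of the curve $e^{\lambda t}w(t)$ and pass to derivatives. Homogeneity gives

$$\big\langle\tfrac d{dt}F_0(w)+\lambda F_0(w),\,u\big\rangle\ge m\|u_x\|^2.$$

Since $\dot u=-\operatorname{diag}(I,\alpha I)\big(\frac d{dt}F(w)+\lambda F(w)\big)$ and $\|\dot w\|=O(\|w\|)$, (22) yields

$$\tfrac d{dt}\|u\|_\alpha^2\le-2m\|u_x\|^2+o. \tag{24}$$

Also by (22), $-G=\int_0^1\langle\nabla\mathcal L(sw),w\rangle\,ds=\frac12\langle\nabla\mathcal L(w),w\rangle+o$. Hence

$$\dot Y-\dot X=-4G+o. \tag{25}$$

Let $Z:=\lambda(Y-X)-2G$. Expanding the squares and using (18) and (25) gives $\mathcal DZ=2(\|u_y\|^2/\alpha-\|u_x\|^2)+o$. With (24), we obtain the first inequality,

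$$\mathcal D\big(\|u\|_\alpha^2-\lambda Z\big)\le-2(m-2\lambda)\|u_x\|^2+o. \tag{26}$$

Next, (8a), (23), and (6) give $aY/2\le d^\star-d\le G+\|\dot x\|^2/(2m)$. Substituting this into (25), and using $\|\dot x\|^2=\|u_x\|^2-\lambda\mathcal DX+\lambda^2X$, gives the second inequality,

$$\mathcal D\Big(Y-\big(1-\tfrac{2\lambda}m\big)X\Big)\le-2(a-\lambda)Y-2\lambda\big(1-\tfrac\lambda m\big)X+\tfrac2m\|u_x\|^2+o. \tag{27}$$

Define

$$S:=Y-\big(1-\tfrac{2\lambda}m\big)X+\frac{\|u\|_\alpha^2-\lambda Z}{m(m-2\lambda)}.$$

The terms in $\|u_x\|^2$ cancel when (26) and (27) are combined. Thus, for large $t$,

$$\mathcal DS\le-c\|w\|^2,\qquad|S|\le C\|w\|^2, \tag{28}$$

where $c,C>0$ are uniform for $\lambda$ in compact subsets of $(0,\min\{a,m/2\})$.

*Step 3: continuation.* Let $\lambda^\star:=\sup\{\lambda:\ e^{\lambda t}w(t)\to0\}$. It is positive by Theorem 3 and (23). Suppose that $\lambda^\star<\min\{a,m/2\}$, and take $\lambda\in[\lambda^\star/2,\lambda^\star)$. Then $e^{2\lambda t}S(t)\to0$, and integrating (28) gives

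$$S(t)\ \ge\ c\int_t^\infty e^{2\lambda(s-t)}\|w(s)\|^2\,ds\ \ge\ c'\|w(t)\|^2$$

for some $c'>0$. The last step uses $\|\dot w\|=O(\|w\|)$.

By (28), $\dot S\le-(2\lambda+c/C)S$. Hence $\lambda^\star\ge\lambda+c/(2C)$, which is false for $\lambda$ near $\lambda^\star$. This proves the bound (17).

*Step 4: sharpness.* Let $\mu>1/\gamma$. In (13), take $n=1$ and $f(x)=\frac12\sigma^2(\gamma-1/\mu)x^2$, so that (14) holds with equality. The characteristic polynomial is $s^2+\gamma\sigma^2s+\alpha\sigma^2$.

As $\sigma\to\infty$, $f$ is eventually $m_f$-strongly convex and one root tends to $-\alpha/\gamma$.

Alternatively, choose $\sigma^2=m_f/(\gamma-1/\mu)$. One root has real part at least $-\gamma\sigma^2/2$, which tends to $-m_f/2$ as $\mu\to\infty$.

### F. Proof of Proposition 9

Let $\theta':=(\theta+\sqrt2)/2$ and choose $\gamma'\in(\theta\gamma/\theta',\gamma)$. For large $\mu\gamma$, Theorem 6 applies with $\theta'$, $2m_f$, and $\gamma'$. Let $f$, $\sigma$, and $L$ be the resulting objective, constraint scale, and Lipschitz constant, with $f(0)=0$. Since $\theta'\gamma'>\theta\gamma$, the spiral satisfies the required strict inequality at some time $t$. It remains to smooth $f$.

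The quadratic function $m_f\|x\|^2$ also satisfies (14) with $\gamma'$, because strong convexity of $f$ and (14) imply $2m_f+\sigma^2/\mu\le\gamma'\sigma^2$. Let $\zeta:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,-2]$, and equal to $0$ on $[-1,\infty)$. For $\Lambda\ge1$, set

$$f_1(x):=f(x)+\zeta\big(\Lambda^{-1}\log\|x\|\big)\,\big(m_f\|x\|^2-f(x)\big).$$

The last factor is $O(\|x\|^2)$ and its gradient is $O(\|x\|)$. The first and second derivatives of the cutoff are $O(\Lambda^{-1}\|x\|^{-1})$ and $O(\Lambda^{-1}\|x\|^{-2})$. Hence the gradient of $f_1$, and almost everywhere its Hessian, differ from convex combinations of those of $f$ and $m_f\|x\|^2$ by $O(\|x\|/\Lambda)$ and $O(1/\Lambda)$, respectively.

For large $\Lambda$, the function $f_1$ is therefore $m_f$-strongly convex, has a $2L$-Lipschitz gradient, and satisfies (14) with $(\gamma+\gamma')/2$. It is quadratic for $\|x\|\le e^{-2\Lambda}$ and equals $f$ for $\|x\|\ge e^{-\Lambda}$.

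Convolve $f_1$ with a smooth, even probability density supported in a ball of radius $\varrho\le e^{-2\Lambda}/2$. This preserves both curvature bounds. It leaves the gradient unchanged for $\|x\|\le e^{-2\Lambda}/2$ and changes it by at most $2L\varrho$ elsewhere. For small $\varrho$, the result satisfies (14) with $\gamma$.

As $\Lambda\to\infty$, with $\varrho$ chosen accordingly, the modified gradient converges uniformly to $\nabla f$. The solutions with the same initial condition then converge on $[0,t]$, so the strict inequality persists. This proves the claim with $L_f=2L$.
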